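\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bF}{\boldsymbol{\mathcal{F}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\allowdisplaybreaks[4]

\title{Contextual Mappings of Polynomial Range Take $\Theta(\log n)$ Transformer Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual mapping gives each token of each input sequence its own id, and it is the usual first step in proofs that Transformers memorize or approximate. For $N$ sequences of length $n$, Lai and Sun realize one by $n$ self-attention layers of constant size, with weights and ids of polynomial magnitude. We determine how far this can be improved. We show that $\mathcal{O}(\log n)$ such layers suffice, without positional encoding, and that $\Omega(\log n)$ parameters are necessary. More precisely, suppose that only $p$ weights may depend on the data and that the tokens are integers between $0$ and $N$. Then for large $N$ the best possible range of the ids is $N^{\Theta(n^{1/(p+1)})}$, with absolute constants in the exponent. The lower bound holds at every depth and for unbounded real weights. For Transformers of fixed size with at most exponential weights, we show that polynomially many sequences already force a range of $\exp(n^{\Omega(1)})$.
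\end{abstract}

\section{Introduction}

\subsection{Background}

The feedforward blocks of a Transformer treat each token separately. To attach a label to a token that depends on the whole sequence, the network must first write an identifier of that sequence into the token. Yun et al.\ \cite{yun} called such a map a contextual mapping and used it to prove universal approximation. Its cost has two parts. One is the size of the network. The other is the range of the ids once they are scaled to lie a constant distance apart, which is what determines the precision needed to read them.

Kim, Kim and Mozafari \cite{kim} constructed a contextual mapping with $\mathcal{O}(n)$ attention layers by extracting the tokens one at a time in decreasing order. Lai and Sun \cite[Lemma 14]{ls} carried this out for the standard Transformer. For $N$ sequences whose tokens lie in $\R^d$, have norm at most $r$ and are $\phi$-separated, they use $n$ attention layers of constant size and obtain the range $\mathcal{O}(dn^5N^6(r/\phi)^2)$. The size does not depend on $N$ or $r/\phi$, and the exponents in the range do not depend on $n$. This lemma yields their memorization result \cite[Lemma 7]{ls}, and it is the reason why their approximation and regression theorems use $n$ attention layers.

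The known alternatives give up one of these two features. Kajitsuka and Sato \cite{ks24} showed that one softmax head is a contextual mapping on sequences without repeated tokens, but the separation they guarantee is exponentially small in the size of the vocabulary. In \cite{ks25} they use one attention layer together with $\widetilde{\mathcal{O}}(\sqrt N)$ feedforward parameters. The same two options appear for graph neural networks. Aamand et al.\ \cite{aamand} hash multisets by ReLU networks whose size grows polylogarithmically with the number of multisets, while Bravo, Kozachinskiy and Rojas \cite{bkr} use constant size and unlimited precision. This raises a first question:

\textit{How small can a Transformer be if it must realize a contextual mapping of polynomial range on every separated data set?}

The usual lower bounds do not answer it. Bounds on the VC dimension, including the recent ones in \cite{ysl,dooley,kratsios}, limit the number of labelings that a network can produce, whereas a contextual mapping need not produce any prescribed labeling. Precision bounds such as those in \cite{cpa} concern a single attention layer. This leaves a second question:

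\textit{Is an exponential loss of separation unavoidable for Transformers of fixed size, whatever their depth?}

\subsection{Main Results}

We use the architecture and notation of \cite{ls}. A Transformer of length $K$ is a composition
\[
\bT=\bF_{FF}^{(K)}\circ\bF_{SA}^{(K)}\circ\cdots\circ\bF_{FF}^{(1)}\circ\bF_{SA}^{(1)}\circ\bF_{FF}^{(0)}\circ\bF_{EB}
\]
acting on matrices with $n\geq2$ columns, called tokens. The embedding layer is $\bF_{EB}(\bX)=\bW_{EB}\bX+\boldsymbol{B}_{EB}\in\R^{d_0\times n}$. The block $\bF_{FF}^{(k)}$ applies one ReLU network of depth $L_k$ and width $W_k$ to every column. The self-attention layer $\bF_{SA}^{(k)}$ acts on $\R^{d_k\times n}$ by
\[
\bX\mapsto\bX+\sum_{h=1}^{H_k}\bW_O^{(h)}\bW_V^{(h)}\bX\,\sigma_S\bigl(\bX^\top\bW_K^{(h)\top}\bW_Q^{(h)}\bX\bigr),
\]
where the heads have size $S_k$ and $\sigma_S$ is the column-wise softmax. The numbers $L_k,W_k,H_k,S_k$ form the size tuple, and $(d_{in}\ d_0\ \cdots\ d_K\ d_{out})$ is the dimension vector. Together with $n$ they specify an \emph{architecture}. The words weight and parameter both refer to an entry of a matrix or a bias. A Transformer \emph{without positional encoding} has no term $\boldsymbol{B}_{EB}$.

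\begin{definition}
Sequences $\bX^{(1)},\dots,\bX^{(N)}\in\R^{d\times n}$ are tokenwise $(r,\phi)$-separated if all their tokens have Euclidean norm at most $r$ and any two unequal tokens are at distance at least $\phi$. Two pairs $(i,k),(j,l)\in[N]\times[n]$ are \emph{different contexts} if $\bX^{(i)}_{:,k}\neq\bX^{(j)}_{:,l}$ or if $\bX^{(i)}$ is not a column permutation of $\bX^{(j)}$. A map $\bT:\R^{d\times n}\to\R^{1\times n}$ is a \emph{contextual mapping of range $R$} if all the ids $\bT(\bX^{(i)})_{1,k}$ lie in $[-R,R]$ and the ids of different contexts differ by at least $2$.
\end{definition}

This is an $(R,2)$-contextual mapping in the terminology of \cite{ls}. We always assume $r\geq\phi$ and write
\[
Z:=2dnNr/\phi .
\]
Our first theorem replaces the $n$ layers of \cite{ls} by $\mathcal{O}(\log n)$ layers.

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ with the following property. For any $N$ tokenwise $(r,\phi)$-separated sequences in $\R^{d\times n}$, there is a Transformer without positional encoding, with length and size
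\[
K\leq C_0\log n,\qquad L_k,W_k,H_k,S_k\leq C_0,
\]
and dimension vector
\[
\begin{pmatrix}d&1&d_1&\cdots&d_K&1\end{pmatrix},\qquad d_k\leq C_0,
\]
that is a contextual mapping of range $Z^{C_0}$. It has $d+\mathcal{O}(\log n)$ parameters, all bounded by $Z^{C_0}$.
\end{theorem}

Repeated tokens are allowed, and their multiplicities are distinguished. We have not optimized $C_0$. Appending the univariate interpolation network of \cite[Lemma 15]{ls}, of width $nN-1$, gives the memorization result \cite[Lemma 7]{ls} with $\mathcal{O}(\log n)$ attention layers and polynomially bounded weights. For its version with positional encoding, one applies Theorem \ref{upper} to the encoded sequences, which are $((3n+1)r,\phi)$-separated.

Our lower bounds count only the weights that depend on the data. A \emph{$p$-parameter family} $\{\bT_{\bth}\}_{\bth\in\R^p}$ is obtained from an architecture by declaring $p$ weights free and freezing the others at arbitrary real values. The frozen part may be very large and may contain a positional encoding. We state the bounds for $d=1$; larger $d$ is covered by placing the tokens on a coordinate axis.

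\begin{theorem}\label{exponent}
Let $n\geq2$, $p\geq1$ and $\nu:=n^{1/(p+1)}$. Let $\mathcal{D}_N$ be the collection of all sets of at most $N$ sequences in $\{0,1,\dots,N\}^{1\times n}$.
\begin{enumerate}
\item[(1)] For every architecture there is $N_0$ such that the following holds for $N\geq N_0$. For every $p$-parameter family with this architecture, there is a data set in $\mathcal{D}_N$ on which no member of the family is a contextual mapping of range $N^{\nu/6-1}$.
\item[(2)] There is an architecture that, for every sufficiently large $N$, carries a $p$-parameter family containing a contextual mapping of range $N^{3\nu+4}$ for every data set in $\mathcal{D}_N$.
\end{enumerate}
\end{theorem}

Since $N$ different contexts need range at least $N-1$, the optimal exponent is $\Theta(n^{1/(p+1)})$, uniformly in $n$ and $p$. It stays bounded exactly when $p=\Omega(\log n)$. This answers the first question.

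\begin{corollary}\label{size}
Fix $C\geq C_0$. Let $M(d,n)$ be the least $M$ such that, for all $N,r,\phi$, any $N$ tokenwise $(r,\phi)$-separated sequences in $\R^{d\times n}$ admit a contextual mapping of range $Z^C$ by a Transformer without positional encoding that has at most $M$ parameters. Then
\[
M(d,n)=\Theta(d+\log n).
\]
\end{corollary}

The threshold $N_0$ in Theorem \ref{exponent} is not explicit. Our last theorem shows that the exponent $1/(p+1)$ already appears on data sets of polynomial size.

\begin{theorem}\label{polynomial}
For all integers $p,b\geq1$ there is $C$ such that the following holds for sufficiently large $n$. Consider a $p$-parameter family with $K+\sum_kL_k\leq b$, with $W_k,H_k,S_k,d_k\leq n^b$, and with frozen weights bounded by $B:=\exp(n^b)$. There is a set of at most $n^C$ sequences in $\{0,1,\dots,2n\}^{1\times n}$, none with a repeated token, on which no $\bT_{\bth}$ with $\bth\in[-B,B]^p$ is a contextual mapping of range $\exp\bigl(n^{1/(p+1)}\bigr)$.
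\end{theorem}

Taking all weights to be free answers the second question. For every fixed size, and weights that are at most exponential, a loss exponential in a power of the vocabulary size is unavoidable.

\subsection{Our Contributions}

\begin{itemize}
\item Among contextual mappings of polynomial range whose size is independent of $N$ and $r/\phi$, we reduce the best size known to us from linear in $n$ \cite{kim,ls} to logarithmic in $n$. We use three standard devices: fingerprinting by a random polynomial evaluation \cite{schwartz}, pointer jumping \cite{wyllie,sht}, and multiplication by second differences of a smooth activation \cite{ltr}. The new step gives the tokens well-separated labels in $\mathcal{O}(\log n)$ layers, however large $r/\phi$ is.

\item We prove that logarithmic size is optimal, and we find the optimal exponent of the range, up to an absolute constant, for every number of free weights. The proof takes the local Taylor argument of Bombieri and Pila \cite{bp} and the parametrization theorems of \cite{pw,bnz}. It combines them with a combinatorial argument that turns approximate linear relations into one small data set on which all parameter choices fail.

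\item We show that a separation which decays exponentially in a power of the vocabulary size, as in \cite{ks24}, is a property of all Transformers of fixed size with at most exponential weights.
\end{itemize}

These results concern the contextual mapping and memorization results of \cite{ls}; the exponent in their regression rate is already optimal. Our lower bounds count parameters. They bound the number of attention layers when each layer and block has bounded size, as in \cite[Lemma 14]{ls}.

\subsection{Organization of This Paper}

Section \ref{main} deduces the main results from two propositions and several lemmas. Section \ref{construction} contains the construction, Section \ref{collisions} the combinatorial argument, and Section \ref{rational} an approximation lemma for softmax. Section \ref{conclusions} concludes.

\section{Proofs of Main Results}\label{main}

\subsection{Proof of Theorem \ref{upper}}

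For a polynomial $P$, let $\|P\|$ be the largest modulus of its coefficients. The following proposition, proved in Section \ref{construction}, encodes each context by a polynomial in $\mathcal{O}(\log n)$ variables that a small Transformer can evaluate.

\begin{proposition}\label{fingerprint}
In the setting of Theorem \ref{upper}, let $\ell:=\lceil3\log_2n\rceil$. There are an absolute constant $C_1$ and multilinear polynomials $P_{i,k}$, $i\in[N]$, $k\in[n]$, in $\ell+2$ variables with $\|P_{i,k}\|\leq n$ such that:
\begin{itemize}
\item $\|P_{i,k}-P_{j,l}\|\geq Z^{-C_1}$ whenever $(i,k)$ and $(j,l)$ are different contexts;
\item for every $A>0$ and $\bth\in[-1,1]^{\ell+2}$, there is a Transformer $\bT$ without positional encoding, with the length, size and dimension vector in Theorem \ref{upper} and weights bounded by $Z^{C(A)}$, such that
\[
\bigl|\bT(\bX^{(i)})_{1,k}-P_{i,k}(\bth)\bigr|\leq Z^{-A},\qquad i\in[N],\ k\in[n].
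\]
\end{itemize}
\end{proposition}

We also need a small-ball estimate. Estimates of this kind are classical (see \cite{cw}); we include a proof of the form we use.

\begin{lemma}\label{smallball}
For each integer $q\geq2$ there is a constant $\Gamma_q$ with the following property. If $P\neq0$ is a real polynomial in $p$ variables, of degree less than $q$ in each, and $\bth$ is uniform on $[-1,1]^p$, then
\[
\mathbb{P}\bigl(|P(\bth)|\leq t\|P\|\bigr)\leq\Gamma_q^p\,t^{1/q},\qquad t>0.
\]
\end{lemma}
\begin{proof}
By Markov's inequality it suffices to prove $\mathbb{E}|P|^{-1/q}\leq\Gamma_q^p\|P\|^{-1/q}$. For $p=1$, write $P=a\prod_i(\theta-z_i)$ with at most $q-1$ factors, and put $g_z(\theta):=\max\{1,|z|\}/|\theta-z|$. Since $\|P\|\leq2^q|a|\prod_i\max\{1,|z_i|\}$,
\[
\bigl(\|P\|/|P|\bigr)^{1/q}\leq2\prod_ig_{z_i}^{1/q}\leq2\Bigl(1+\sum_ig_{z_i}^{(q-1)/q}\Bigr).
\]
We have $g_z\leq2$ if $|z|\geq2$, and $g_z\leq2/|\theta-\operatorname{Re}z|$ otherwise. Hence the right side has expectation at most some $\Gamma_q$. For $p>1$, write $P=\sum_j\theta_p^jP_j$ and choose $j$ with $\|P_j\|=\|P\|$. Integrating over $\theta_p$ first gives $\mathbb{E}|P|^{-1/q}\leq\Gamma_q\mathbb{E}|P_j|^{-1/q}$, and we conclude by induction.
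\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $t:=(2\Gamma_2^{\ell+2}n^2N^2)^{-2}$ and $\Delta:=tZ^{-C_1}$. Since $\Gamma_2^{\ell+2}=n^{\mathcal{O}(1)}$, we have $\Delta\geq Z^{-\mathcal{O}(1)}$. By Lemma \ref{smallball} with $q=2$ and a union bound, some $\bth$ satisfies $|P_{i,k}(\bth)-P_{j,l}(\bth)|\geq\Delta$ for all different contexts. Apply Proposition \ref{fingerprint} with an absolute constant $A$ such that $Z^{-A}\leq\Delta/4$, and multiply the output by $4/\Delta$. The ids of different contexts now differ by at least $2$, and all ids are bounded by $1+2^{\ell+4}n/\Delta=Z^{\mathcal{O}(1)}$.
\end{proof}

\subsection{Proofs of Theorem \ref{exponent} and Corollary \ref{size}}

An \emph{$\epsilon$-slab} in $\R^{D+1}$ is a set $\{\boldsymbol{y}:|\boldsymbol{a}^\top\boldsymbol{y}|\leq\epsilon\}$ with $\|\boldsymbol{a}\|_\infty=1$. For a function $F$ on a set $U$, its \emph{collision graph} joins distinct $\bX,\bX'\in U$ when $|F(\bX)-F(\bX')|\leq3\epsilon$. The next proposition is proved in Section \ref{collisions}.

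\begin{proposition}\label{hitting}
Let $D,J\geq1$ be integers, let $0<\epsilon<1$, and let $\mathcal{G}$ be a class of functions from a finite set $U$ to $[0,1]$. Suppose that for any distinct $\bX_0,\dots,\bX_D\in U$, the set
\begin{equation}\label{image}
Y:=\bigl\{(F(\bX_0),\dots,F(\bX_D)):F\in\mathcal{G}\bigr\}
\end{equation}
is covered by $J$ $\epsilon$-slabs, and that
\begin{equation}\label{large}
|U|\geq5JD(3D/\epsilon)^D.
\end{equation}
Let $G$ be the number of distinct collision graphs of functions in $\mathcal{G}$. Then some subset of $U$ with at most $4J^2\ln G+2$ elements contains an edge of every one of these graphs.
\end{proposition}

The slabs come from smooth parametrizations. A \emph{$k$-chart} is a $C^k$ map $(0,1)^p\to\R^{D+1}$ whose coordinates have all partial derivatives of order at most $k$ bounded by $1$. We use two versions of the Yomdin--Gromov theorem.

\begin{lemma}\label{charts}
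\begin{enumerate}
\item[(1)] {\rm(\cite[Corollary 5.2]{pw})} Consider a family of subsets of $(0,1)^{D+1}$ of dimension at most $p$ that is definable in an o-minimal expansion of the real field. For every $k$ there is $J_0$ such that each set of the family is covered by the images of $J_0$ $k$-charts.
\item[(2)] {\rm(\cite[Lemma 13 of the arXiv version]{bnz}, semialgebraic case)} Let $\Phi:(0,1)^p\to(0,1)^{D+1}$. Suppose that the graph of each coordinate of $\Phi$ is a union of sets defined by polynomial equations and inequalities whose degrees sum to at most $\beta$. For every $k$ and $0<\eta<1$, the image of $\Phi$ lies within $\ell^\infty$ distance $\eta$ of the images of $J_0$ $k$-charts. Here $J_0$ is bounded by a polynomial in $\beta,k,D,\ln(1/\eta)$ that depends only on $p$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{slabs}
Let $D=\binom{k+p}{p}$ and $\eta=\epsilon/(2D+2)$, and let $m$ be a positive integer with $(p/m)^k\leq\eta$. A set within $\ell^\infty$ distance $\eta$ of the images of $J_0$ $k$-charts is covered by $J_0m^p$ $\epsilon$-slabs.
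\end{lemma}
\begin{proof}
Split the domain of each chart into $m^p$ equal cubes. On one cube, each of the $D+1$ coordinates is within $(p/m)^k$ of its Taylor polynomial of degree $k-1$ at the center. These polynomials lie in a space of dimension at most $D$, so they satisfy a linear relation with a coefficient vector $\boldsymbol{a}$ of norm $\|\boldsymbol{a}\|_\infty=1$. Every $\boldsymbol{y}$ within distance $\eta$ of the image of this cube then satisfies $|\boldsymbol{a}^\top\boldsymbol{y}|\leq2\eta(D+1)=\epsilon$.
\end{proof}

The hard data sets will be subsets of
\[
U_Q:=\bigl\{(0,x_2,\dots,x_n):x_j\in\{(j-2)Q+1,\dots,(j-1)Q\}\bigr\}.
\]
This set has $Q^{n-1}$ elements, and no two are permutations of each other. Given $R\geq1$, let $f_{tr,R}$ be the truncation to $[-R,R]$, and put
\begin{equation}\label{normalize}
F_{\bth}(\bX):=\frac12+\frac{f_{tr,R}(\bT_{\bth}(\bX)_{1,1})}{4R}\in(0,1),\qquad\epsilon:=\frac1{12R}.
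\end{equation}
If $\bT_{\bth}$ is a contextual mapping of range $R$ on a subset of $U_Q$, then the values of $F_{\bth}$ on that subset are at least $6\epsilon$ apart.

\begin{proof}[Proof of Theorem \ref{exponent}]
(1) Put $\kappa:=\nu/6-1$ and $R:=N^\kappa$. If $\kappa\leq0$, any data set with three pairwise different contexts will do. Otherwise set
\[
q:=\lfloor\nu/e\rfloor-1\geq1,\qquad k:=pq,\qquad D:=\binom{k+p}{p}.
\]
Then $2\kappa<q$ and $D\leq(e(q+1))^p\leq\nu^p$. Below, implied constants may depend on the architecture and on $p$, but not on $N$ or the frozen weights. We apply Proposition \ref{hitting} to $\mathcal{G}=\{F_{\bth}\}_{\bth\in\R^p}$ and $U=U_{\lfloor N/n\rfloor}$.

As a function of the input, of all weights and of $R$, the expression \eqref{normalize} is definable in the real exponential field, which is o-minimal \cite{wilkie}. The sets \eqref{image} thus form a definable family indexed by $\bX_0,\dots,\bX_D$, the frozen weights and $R$. They have dimension at most $p$, being definable images of $\R^p$ \cite[Chapter 4]{vdd}. There are finitely many choices of the free weights, so Lemma \ref{charts}(1) gives $J_0=\mathcal{O}(1)$. Lemma \ref{slabs}, with $m=\mathcal{O}(R^{1/k})$, gives
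\[
J=\mathcal{O}(R^{p/k})=\mathcal{O}(N^{\kappa/q}).
\]
The right side of \eqref{large} is therefore $\mathcal{O}(N^{\kappa(D+1)})$, and
\[
\kappa(D+1)\leq\frac{\nu}{6}\cdot2\nu^p=\frac n3<n-1.
\]
Hence \eqref{large} holds for large $N$.

The sets $\{(\bX,\bX'):|F_{\bth}(\bX)-F_{\bth}(\bX')|\leq3\epsilon\}$ also form a definable family, which has finite VC dimension \cite[Chapter 5]{vdd}. The Sauer--Shelah lemma gives $\ln G=\mathcal{O}(\ln|U|)=\mathcal{O}(\ln N)$. Proposition \ref{hitting} now provides a subset of $U$ of size
\begin{equation}\label{small}
\mathcal{O}(N^{2\kappa/q}\ln N)=o(N)
\end{equation}
on which every $F_{\bth}$ takes two values at distance at most $3\epsilon$. No $\bT_{\bth}$ is a contextual mapping of range $R$ on it.

(2) Let $q:=\lceil\nu\rceil\geq2$, so that $(q+1)q^p\geq n+1$. As in \cite[Lemma 8]{ls}, a frozen one-hot positional encoding and one uniform attention layer give token $k$ the vector $(x_1,\dots,x_n,x_k)$. Split its entries into $q^p$ groups of at most $q+1$ entries, indexed by $\boldsymbol{\alpha}\in\{0,\dots,q-1\}^p$. Read each group as an integer $a_{\boldsymbol{\alpha}}$ in base $N+1$, and put
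\[
P(\bth):=\sum_{\boldsymbol{\alpha}}a_{\boldsymbol{\alpha}}\bth^{\boldsymbol{\alpha}}.
\]
Different contexts give different integer polynomials, and $|P|\leq q^p(N+1)^{q+1}$ on $[-1,1]^p$. By Lemma \ref{smallball} and a union bound, for each data set in $\mathcal{D}_N$ there is a point $\bth\in[-1,1]^p$ at which the values for different contexts are at least $t:=(2\Gamma_q^pn^2N^2)^{-q}$ apart.

Take the free weights to be $p$ output biases of the first feedforward block, so that every token holds $\bth$. Evaluating $P(\bth)$ takes affine maps and a number of multiplications that depends only on $n$ and $p$. One frozen attention layer multiplies bounded numbers to any prescribed accuracy: use the proof of Lemma \ref{multiply} below with $\chi$ the indicator of position $1$, which makes the factor $c$ there a known positive constant. We can thus compute $P(\bth)$ to accuracy $t/4$, uniformly in $\bth$ and the input. After multiplication by $4/t$ the range is $\mathcal{O}(N^{3q+1})$, and $3q+1<3\nu+4$.
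\end{proof}

Part (1) uses nothing about the network except definability. It therefore also covers layer normalization, causal masks and hardmax attention.

\begin{proof}[Proof of Corollary \ref{size}]
Theorem \ref{upper} gives the upper bound, and the embedding layer alone has at least $d$ parameters. Let $M=M(d,n)$ and suppose that $n^{1/(M+1)}/6-1\geq2C+1$. There are finitely many architectures with at most $M$ parameters. Apply Theorem \ref{exponent}(1) to each of them, with all weights free. By \eqref{small}, the union of the resulting data sets has at most $N$ sequences when $N$ is large. It is tokenwise $(N,1)$-separated, and none of these architectures has a contextual mapping of range $N^{2C+1}$ on it. But $Z^C\leq(2dnN^2)^C\leq N^{2C+1}$ for large $N$, a contradiction. Hence $M+1>\ln n/\ln(12C+12)$.
\end{proof}

\subsection{Proof of Theorem \ref{polynomial}}

Here implied constants depend only on $p$ and $b$. To use Lemma \ref{charts}(2) we need the following approximation, proved in Section \ref{rational}.

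\begin{lemma}\label{surrogate}
In the setting of Theorem \ref{polynomial}, let $\bX\in[0,2n]^{1\times n}$. On $(-2B,2B)^p$, the function $\bth\mapsto\bT_{\bth}(\bX)_{1,1}$ is within $1/4$ of a piecewise rational function $\bth\mapsto\widetilde T_{\bth}(\bX)$ with $n^{\mathcal{O}(1)}$ pieces. Each piece is defined by $n^{\mathcal{O}(1)}$ polynomial sign conditions, its denominator does not vanish on it, and all degrees are $n^{\mathcal{O}(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{polynomial}]
Let $\nu:=n^{1/(p+1)}$, $R:=e^\nu$ and $U:=U_2$. Define $F_{\bth}$ and $\epsilon$ by \eqref{normalize} with $\widetilde T_{\bth}(\bX)$ in place of $\bT_{\bth}(\bX)_{1,1}$, for $\bth\in(-2B,2B)^p$. Set
\[
k:=\lceil2\nu/\ln n\rceil,\qquad m:=pn,\qquad D:=\binom{k+p}{p}=\mathcal{O}\bigl((\nu/\ln n)^p\bigr).
\]
For large $n$ we have $(p/m)^k\leq R^{-2}\leq\epsilon/(2D+2)=:\eta$. Truncation splits each piece in Lemma \ref{surrogate} into at most three. After an affine change of $\bth$, Lemma \ref{charts}(2) therefore applies to the sets \eqref{image} with $\beta=n^{\mathcal{O}(1)}$. Together with Lemma \ref{slabs} it gives $J=n^{\mathcal{O}(1)}$.

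The logarithm of the right side of \eqref{large} is $\mathcal{O}(D\nu)=\mathcal{O}(n/(\ln n)^p)$, while $\ln|U|=(n-1)\ln2$. So \eqref{large} holds for large $n$.

The collision graph of $F_{\bth}$ is determined by the signs of at most $4^nn^{\mathcal{O}(1)}$ polynomials in $\bth$ of degree $n^{\mathcal{O}(1)}$. Any $s$ polynomials of degree at most $\Delta$ in $p$ variables realize $\mathcal{O}((s\Delta)^p)$ sign patterns \cite{pr}, so $\ln G=\mathcal{O}(n)$.

Proposition \ref{hitting} gives a subset of $U$ of size $n^{\mathcal{O}(1)}$ that contains, for every $\bth$, distinct $\bX,\bX'$ with $|F_{\bth}(\bX)-F_{\bth}(\bX')|\leq3\epsilon$. If the ids $\bT_{\bth}(\bX)_{1,1}$ and $\bT_{\bth}(\bX')_{1,1}$ both lie in $[-R,R]$, they differ by at most $12R\epsilon+\frac14+\frac14<2$.
\end{proof}

\section{Proof of Proposition \ref{fingerprint}: Construction of Transformers}\label{construction}

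In this section a quantity is \emph{polynomially bounded} if its modulus is at most $Z^{\mathcal{O}(1)}$.

\subsection{Basic Operations}

By \cite[Lemma 13]{park}, for any set of at most $nN$ points in $\R^d$ there is a unit vector $\boldsymbol{u}$ such that
\[
|\boldsymbol{u}^\top(\boldsymbol{v}-\boldsymbol{v}')|\geq(nN)^{-2}\sqrt{8/(\pi d)}\,\|\boldsymbol{v}-\boldsymbol{v}'\|_2
\]
for all $\boldsymbol{v},\boldsymbol{v}'$ in the set. The embedding layer and the first block replace each token $\boldsymbol{v}$ by $x=\frac12+\boldsymbol{u}^\top\boldsymbol{v}/(2r)$. From now on the tokens lie in a set $\mathcal{V}\subset[0,1]$ with $|\mathcal{V}|\leq Z$ whose elements are at least
\[
\delta:=Z^{-2}
\]
apart.

Each token carries a bounded number of coordinates, which we call registers; two of them hold $x$ and $1$. Equal tokens of a sequence always carry equal registers, because there is no positional encoding. An attention layer writes its result into a register that was zero. Both kinds of layer can implement the identity, so operations may be composed in any order. Uniform attention computes the sum of a register over the sequence exactly.

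A \emph{ReLU operation} is a feedforward block of bounded size with polynomially bounded weights. It can compute a threshold function exactly on inputs at distance at least $Z^{-\mathcal{O}(1)}$ from the threshold. It can also multiply a bit $\beta$ by a number $u$ with a polynomial bound $B'$, since
\[
\beta u=\sigma_R(u-B'(1-\beta))-\sigma_R(-u-B'(1-\beta)),\qquad\sigma_R(t):=\max\{t,0\}.
\]
Consequently, if $0\leq k<2^\ell$ is an integer with binary digits $k_b$, then $\ell$ ReLU operations compute
\begin{equation}\label{digits}
(u,k)\mapsto u\prod_{b=0}^{\ell-1}\lambda_b^{k_b},
\end{equation}
provided that the constants $\lambda_b$ and the partial products are polynomially bounded. Each operation reads the leading digit $k_b$ by a threshold, subtracts $2^bk_b$ from $k$, and replaces $u$ by $u+(\lambda_b-1)k_bu$.

The next two lemmas supply the remaining operations. Each uses a bounded number of layers of bounded size, with polynomially bounded weights that do not depend on the sequence.

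\begin{lemma}[Multiplication]\label{multiply}
To each sequence one can attach a number $c$, with $c=0$ if all its tokens are equal and $1/(14n^2)\leq c\leq1$ otherwise, such that the following holds. For any $\eta\geq Z^{-\mathcal{O}(1)}$, each token can compute $cuv$ to accuracy $\eta$ from two polynomially bounded registers $u,v$.
\end{lemma}
\begin{proof}
Attention with scores $\delta^{-1}\ln(4n/\delta)\,x_j$ and values $x_j$ returns the largest token $x_{\max}$ to accuracy $\delta/4$. A threshold then gives $\chi_j:=\mathbf{1}[x_j=x_{\max}]$ exactly. Let $\alpha:=\frac1n\sum_j\chi_j$, and let $\psi(t)$ be the output of a head with keys $\chi_j$, values $\chi_j$ and query $t-\ln(2n)$. Put $c:=\psi''(0)$.

If all tokens are equal, then $\psi\equiv1$. Otherwise
\[
\psi(t)=\frac{\rho e^t}{1+\rho e^t},\qquad\rho:=\frac{\alpha}{2n(1-\alpha)}\in\Bigl[\frac1{2n^2},\frac12\Bigr],\qquad c=\frac{\rho(1-\rho)}{(1+\rho)^3}\in\Bigl[\frac1{14n^2},1\Bigr].
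\]
In both cases $|\psi'''|\leq1$. Four heads compute
\[
\frac{\psi(hu+hv)-\psi(hu)-\psi(hv)+\psi(0)}{h^2}=\int_0^u\!\!\int_0^v\psi''(hs+ht)\,dt\,ds,
\]
which is within $h|uv|(|u|+|v|)$ of $cuv$. Some $h\geq Z^{-\mathcal{O}(1)}$ makes this at most $\eta$.
\end{proof}

\begin{lemma}[Lookup]\label{lookup}
Let $Z^{-\mathcal{O}(1)}\leq\gamma\leq1$ and let $A'$ be a constant. Suppose that a token stores a query $q\in[0,2]$ to accuracy $\eta:=\gamma/(500n^2)$, and that the sequence contains a token $x^*$ with
\[
(q-x')^2\geq(q-x^*)^2+\gamma\quad\text{for all its tokens }x'\neq x^*.
\]
Then the querying token can compute a weighted average of any register in which the tokens unequal to $x^*$ have total weight at most $\exp(-Z^{A'})$. All tokens can do this simultaneously.
\end{lemma}
\begin{proof}
Compute the keys $cx_j$ and $cx_j^2$ to accuracy $\eta$ by Lemma \ref{multiply}. With the query vector $(2q,-1)$, the scores are within $8\eta$ of $c(q^2-(q-x_j)^2)$. If all tokens are equal there is nothing to prove. Otherwise the score of $x^*$ exceeds that of every unequal token by at least $\gamma/(14n^2)-16\eta\geq\eta$. Multiply the scores by $(Z^{A'}+\ln n)/\eta$.
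\end{proof}

We call $\gamma$ the margin of the lookup. Finally, we need to tell labeled sequences apart by their moments. The two sequences below may use unrelated labelings.

\begin{lemma}\label{moments}
Let $(x_j),(x_j')\in\mathcal{V}^n$ not be permutations of each other. Give their tokens labels $z_j,z_j'\in[0,1]$ so that, within each sequence, equal tokens have equal labels and unequal tokens have labels at least $\zeta\in(0,1]$ apart. Then for some $a\in\{0,1\}$ and some integer $0\leq k<4n$,
\[
\Bigl|\sum_jx_j^az_j^k-\sum_j(x_j')^a(z_j')^k\Bigr|\geq\frac\delta3\Bigl(\frac\zeta6\Bigr)^{4n}.
\]
\end{lemma}
\begin{proof}
Choose a token $v$ whose multiplicity $\mu$ in the first sequence exceeds its multiplicity in the second. Let $t_0$ be its label in the first. At most one value $v'$ in the second sequence has a label within $\zeta/3$ of $t_0$. Let $\mu'$ be its multiplicity and $t_1$ its label. If there is no such value, put $\mu'=0$, $v'=v$ and $t_1=t_0$.

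Let $E$ be the set of labels of all remaining tokens of the two sequences. It has fewer than $2n$ elements, each at distance at least $\zeta/3$ from both $t_0$ and $t_1$. Define
\[
Q_i(t):=\prod_{t'\in E}\frac{t-t'}{t_i-t'}\quad(i=0,1),\qquad Q:=Q_0+Q_1-Q_0Q_1.
\]
Then $Q$ vanishes on $E$ and equals $1$ at $t_0$ and $t_1$. Its degree is less than $4n$, and the moduli of its coefficients sum to at most $3(6/\zeta)^{4n}$. Moreover,
\[
\sum_jx_j^aQ(z_j)-\sum_j(x_j')^aQ(z_j')=\mu v^a-\mu'(v')^a.
\]
If $\mu\neq\mu'$, take $a=0$. If $\mu=\mu'$, then $v'\neq v$ by the choice of $v$, and we take $a=1$. In either case the right side has modulus at least $\delta$. Expanding $Q$ in monomials proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{fingerprint}}

In Step 1 each token finds a nearby larger token, which arranges the tokens in a tree. In Step 2 it computes a label from its path to the root. Step 3 turns the labels into polynomials, and Step 4 shows that these polynomials are far apart. We treat lookups and multiplications as exact until Step 5, which bounds the errors.

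Note that $4n\leq n^3\leq2^\ell<2n^3$. Define
\[
\omega:=(2/\delta)^{1/2^\ell}>1.
\]
We distinguish \emph{Case I}, where $\omega\leq2$, from \emph{Case II}, where $\omega>2$. The case is the same for the whole data set. In Case I the tokens can be ranked exactly. In Case II, $Z$ is so large that losses exponential in $n$ are affordable.

\medskip
\textbf{Step 1: Find a parent for each token.}

Consider the scales $s_m:=s_0\omega^{-m}$ for $0\leq m\leq2^\ell$, where $s_0\in(1,2)$. Thus $s_{2^\ell}<\delta$. Let $\gamma_0:=\delta/(2^{\ell+4}Z^3)$. We choose $s_0$ so that
\[
\Bigl|x+\frac{s_m}2-\frac{x'+x''}2\Bigr|\geq\gamma_0\qquad\text{for all }x,x',x''\in\mathcal{V},\ 0\leq m<2^\ell.
\]
This is possible because there are at most $2^\ell Z^3$ conditions, and each excludes an interval of values of $s_0$ of length at most $8\gamma_0/\delta$. Every lookup with a query $x+s_m/2$, $m<2^\ell$, then has margin $2\delta\gamma_0$.

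Fix a sequence. Let $g(x)$ be the distance from its token $x$ to its next larger token, with $g(x_{\max})=\infty$. The token nearest to $x+s_m/2$ is $x$ if $g(x)>s_m$, and it lies in $(x,x+s_m)$ if $g(x)<s_m$. Equality is excluded by the choice of $s_0$. So one lookup and one threshold decide whether $g(x)<s_m$.

Each token performs a binary search, starting from $(m,s)=(0,s_0)$. For $b=\ell-1,\dots,0$, it replaces $(m,s)$ by $(m+2^b,s\omega^{-2^b})$ if $g(x)<s\omega^{-2^b}$. Call the result $(m(x),s(x))$. One more lookup finds the token $\pi(x)$ nearest to $x+s(x)/2$, which we call the parent of $x$. We have $\pi(x_{\max})=x_{\max}$. For $x\neq x_{\max}$ we have $s_{2^\ell}<g(x)<s_0$, and hence
\begin{equation}\label{parent}
s(x)/\omega<g(x)<s(x),\qquad x<\pi(x)<x+s(x).
\end{equation}
The distinct tokens thus form a tree with root $x_{\max}$.

\medskip
\textbf{Step 2: Compute separated labels.}

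Put $w(x_{\max})=y(x_{\max})=0$, and for the other tokens define
\begin{equation}\label{label}
y(x):=w(x)+\Lambda\,y(\pi(x)),
\end{equation}
where $w$ and $\Lambda$ depend on the case.

In Case I, take $w(x):=1$ and $\Lambda:=1$. By \eqref{parent}, $g(x)>s(x)/2$, so $\pi(x)$ is the next larger token. Hence $y(x)$ is the number of distinct tokens larger than $x$.

In Case II, take
\[
w(x):=1+2\omega\,m(x)+\omega\,\frac{\pi(x)-x}{s(x)},\qquad\Lambda:=2^{\ell+1}\omega.
\]
Since $1/s(x)=\omega^{m(x)}/s_0$, the quotient is computed by \eqref{digits} with $\lambda_b=\omega^{2^b}$. By \eqref{parent} it lies in $(0,1)$, so $1\leq w(x)\leq\Lambda$ and $0\leq y(x)\leq\Lambda^n$. We claim that
\begin{equation}\label{separated}
|y(x)-y(x')|\geq1\qquad\text{for all tokens }x<x'.
\end{equation}
We argue by induction on the sum of the depths of $x$ and $x'$ in the tree. If $x'$ is the root, then $y(x)-y(x')\geq w(x)\geq1$. Otherwise there are three possibilities.
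\begin{itemize}
\item If $\pi(x)\neq\pi(x')$, the induction hypothesis gives $|y(x)-y(x')|\geq\Lambda-(\Lambda-1)=1$.
\item If $\pi(x)=\pi(x')$ and $m(x)\neq m(x')$, then $|y(x)-y(x')|\geq2\omega-\omega>1$.
\item If $\pi(x)=\pi(x')$ and $m(x)=m(x')$, then \eqref{parent} gives
\[
y(x)-y(x')=\omega(x'-x)/s(x)\geq\omega g(x)/s(x)>1.
\]
\end{itemize}
This proves \eqref{separated}. In Case II we also have $2^{n^3}\leq\omega^{n^3}\leq2/\delta$ and $\Lambda\leq4n^3\omega$. Therefore
\begin{equation}\label{afford}
(n\Lambda)^{n^2}\leq2^{\mathcal{O}(n^3)}\omega^{n^2}=Z^{\mathcal{O}(1)}.
\end{equation}

In both cases we compute \eqref{label} by pointer jumping. Each token starts with the pair $(y,a)=(w(x),\pi(x))$. In round $j=0,\dots,\lceil\log_2n\rceil-1$, it reads the pair $(y',a')$ of the token $a$, by a lookup of margin $\delta^2$. It then replaces its own pair by $(y+\Lambda^{2^j}y',a')$. After $j$ rounds the pair is
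\[
\Bigl(\sum_{i<2^j}\Lambda^iw(\pi^i(x)),\ \pi^{2^j}(x)\Bigr),
\]
where $\pi^i$ is the $i$-th iterate of $\pi$. All depths are less than $n$, so the final first entry is $y(x)$. All numbers involved are polynomially bounded, in Case II by \eqref{afford}.

\medskip
\textbf{Step 3: Define and evaluate the polynomials.}

For $0\leq k<2^\ell$, with binary digits $k_b$, put $\bth^{[k]}:=\prod_{b<\ell}\theta_b^{k_b}$. With $c$ from Lemma \ref{multiply}, define
\[
f_k(x):=\begin{cases}\mathbf{1}[y(x)=k]&\text{in Case I},\\ z(x)^k,\ \text{where }z(x):=c\,y(x)/\Lambda^n,&\text{in Case II}.\end{cases}
\]
The polynomial of the token $x$ in the sequence $(x_1,\dots,x_n)$ is
\begin{equation}\label{poly}
P(\theta_0,\dots,\theta_{\ell+1}):=\theta_{\ell+1}x+\sum_{j=1}^n(1+\theta_\ell x_j)\sum_{k<2^\ell}f_k(x_j)\bth^{[k]}.
\end{equation}
It is multilinear. Its nonzero coefficients are among $x$ and the numbers
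\[
\mu_{a,k}:=\sum_jx_j^af_k(x_j)\in[0,n],\qquad a\in\{0,1\},\ 0\leq k<2^\ell.
\]

To evaluate \eqref{poly}, it suffices that token $j$ compute the $j$-th term of the outer sum; uniform attention then adds the terms. In Case I this term is $(1+\theta_\ell x_j)\bth^{[y(x_j)]}$, an instance of \eqref{digits}. In Case II it is
\[
(1+\theta_\ell x_j)\prod_{b<\ell}\bigl(1+\theta_bz(x_j)^{2^b}\bigr).
\]
To compute it, start from $(u,v)=(1+\theta_\ell x_j,\ y(x_j)/\Lambda^n)$ and use Lemma \ref{multiply} to apply
\begin{equation}\label{loop}
(u,v)\mapsto(u+\theta_b\,cuv,\ cv^2),\qquad b=0,\dots,\ell-1.
\end{equation}
Before round $b$ we have $cv=z(x_j)^{2^b}$, so the final $u$ is the required product.

Steps 1--3 use $\mathcal{O}(\log n)$ operations and a bounded number of registers. This gives the asserted length, size and dimension vector.

\medskip
\textbf{Step 4: Separate different contexts.}

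If the two tokens differ, the coefficients of $\theta_{\ell+1}$ differ by at least $\delta$. Suppose instead that the two sequences are not permutations of each other.

In Case I, $\mu_{0,k}$ is the multiplicity of the $(k+1)$-th largest distinct token, or zero if there is none, and $\mu_{1,k}$ is that multiplicity times the token. Either some $\mu_{0,k}$ differs by at least $1$, or all of them agree and some $\mu_{1,k}$ differs by at least $\delta$.

In Case II, \eqref{separated} shows that the labels $z$ satisfy the hypothesis of Lemma \ref{moments} with $\zeta=1/(14n^2\Lambda^n)$. This includes sequences with $c=0$, which have no unequal tokens. Since $4n\leq2^\ell$, some $\mu_{a,k}$ differs by at least $\frac\delta3(84n^2\Lambda^n)^{-4n}$. By \eqref{afford}, this is at least $Z^{-\mathcal{O}(1)}$.

\medskip
\textbf{Step 5: Bound the errors.}

Apart from \eqref{loop}, the program consists of ReLU operations, sums and lookups. Each of these multiplies the current error in the registers by a polynomially bounded factor that does not depend on $A'$. A lookup adds a further error of at most $Z^{\mathcal{O}(1)}\exp(-Z^{A'})$, provided that its query is as accurate as Lemma \ref{lookup} requires. After $\mathcal{O}(\log n)$ operations the error is at most
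\[
Z^{\mathcal{O}(\log n)}\exp(-Z^{A'}).
\]
Since $Z\geq2n$, a large constant $A'$ makes this smaller than any prescribed $\eta\geq Z^{-\mathcal{O}(1)}$. In particular, by induction, all queries are accurate enough.

Now run \eqref{loop} with initial errors and multiplication errors at most $\eta\leq8^{-\ell}$. Before round $b$ the exact values satisfy $|u|\leq2^{b+1}$ and $|v|\leq1$. If $\beta_b$ and $\alpha_b\leq1$ are the errors in $u$ and $v$ at that point, then
\[
\alpha_{b+1}\leq3\alpha_b+\eta,\qquad\beta_{b+1}\leq3\beta_b+2^{b+1}\alpha_b+\eta.
\]
By induction, $\alpha_b\leq4^b\eta$ and $\beta_b\leq8^b\eta$. The error in \eqref{poly} is thus at most $8^\ell n\eta$, and $\eta=Z^{-A}/(8^\ell n)$ completes the proof. \qed

\section{Proof of Proposition \ref{hitting}: Unavoidable Collisions}\label{collisions}

\textbf{Step 1: Find one pair that collides often.}

Let $\mathbb{P}$ be a finitely supported probability measure on $\mathcal{G}$. We claim that there are distinct $\bX,\bX'\in U$ with
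\begin{equation}\label{pair}
\mathbb{P}\bigl(|F(\bX)-F(\bX')|\leq3\epsilon\bigr)\geq\frac1{2J^2}.
\end{equation}

Take any subset of $U$ with $D+1$ elements. The vector of values of $F$ on it lies in one of $J$ slabs, so some slab has probability at least $1/J$. Solve the inequality of that slab for a coordinate whose coefficient has modulus $1$. This splits the subset into an element $\bX$ and a set $V$ of $D$ elements, and gives $\boldsymbol{a}\in[-1,1]^V$ such that the event
\begin{equation}\label{event}
\Bigl|F(\bX)-\sum_{\boldsymbol{Y}\in V}a_{\boldsymbol{Y}}F(\boldsymbol{Y})\Bigr|\leq\epsilon
\end{equation}
has probability at least $1/J$. Fix one such choice for every subset.

By averaging and \eqref{large}, some set $V$ is chosen for at least
\[
\binom{|U|}{D+1}\Big/\binom{|U|}{D}=\frac{|U|-D}{D+1}\geq2J(3D/\epsilon)^D
\]
subsets, and their elements $\bX$ are distinct. Partition $[-1,1]^V$ into at most $(3D/\epsilon)^D$ cubes of side at most $\epsilon/D$. Then $2J$ of these elements have their vectors $\boldsymbol{a}$ in the same cube.

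The corresponding events \eqref{event} have probabilities summing to at least $2$. By Bonferroni's inequality, the probabilities of their pairwise intersections sum to at least $1$. So for two of the elements, say $\bX$ and $\bX'$, the intersection has probability at least $1/\binom{2J}2\geq1/(2J^2)$. On this intersection,
\[
|F(\bX)-F(\bX')|\leq2\epsilon+D\cdot\epsilon/D=3\epsilon,
\]
because $F$ takes values in $[0,1]$. This proves \eqref{pair}.

\medskip
\textbf{Step 2: Cover all collision graphs.}

Choose one function in $\mathcal{G}$ for each of the $G$ collision graphs. Apply \eqref{pair} to the uniform measure on these functions, record the resulting pair, and discard every function for which that pair is an edge. Repeat with the functions that remain. After $t$ rounds at most $G\exp(-t/(2J^2))$ functions are left. The process therefore stops after at most $2J^2\ln G+1$ rounds, and the union of the recorded pairs is the required subset. \qed

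\section{Proof of Lemma \ref{surrogate}: Rational Approximation of Transformers}\label{rational}

Let $\tau\geq\ln(8n)$ be an integer. For $t\leq0$, define
\[
E(t):=\sum_{i<8\tau}\frac{\max\{t,-\tau\}^i}{i!}.
\]
Then $|E(t)-e^t|\leq e^{-\tau}+\tau^{8\tau}/(8\tau)!\leq2e^{-\tau}$. In each softmax, subtract the largest score from all scores and replace the exponential by $E$. The true denominator is then at least $1$ and the new one at least $1/2$. So, for every score vector, each attention weight changes by at most $8ne^{-\tau}\leq1$. Let $\widetilde T_{\bth}(\bX)$ be the $(1,1)$ output of the modified network.

There are at most $b$ layers after the embedding, their dimensions are $n^{\mathcal{O}(1)}$, and their weights are at most $2B$. Hence all activations of both networks are at most $\exp(n^{\mathcal{O}(1)})$. On such inputs each original layer has Lipschitz constant $\exp(n^{\mathcal{O}(1)})$, because it is built from matrix products, ReLU and the Lipschitz map $\sigma_S$; compare \cite[Section 7]{ls}. None of these bounds depends on $\tau$. The two outputs therefore differ by at most $\exp(n^{\mathcal{O}(1)}-\tau)$, which is at most $1/4$ for a suitable $\tau=n^{\mathcal{O}(1)}$.

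It remains to count pieces, which we do layer by layer. Suppose that the parameter cube has been split as in the lemma, so that on each piece all current activations are rational in $\bth$ of degree $n^{\mathcal{O}(1)}$. This holds after the embedding, with one piece. The next layer makes $n^{\mathcal{O}(1)}$ comparisons: it tests the signs of ReLU inputs, compares scores with one another, and compares differences of scores with $-\tau$. On a given piece these comparisons are determined by the signs of $n^{\mathcal{O}(1)}$ polynomials of degree $n^{\mathcal{O}(1)}$ in $p$ variables. They split the piece into $n^{\mathcal{O}(1)}$ parts \cite{pr}.

On each part, a new activation is given by a formula with $n^{\mathcal{O}(1)}$ arithmetic operations in the old activations and the weights, and every divisor is at least $1/2$. So it is again rational of degree $n^{\mathcal{O}(1)}$, with a nonvanishing denominator. Since the number of layers is bounded, the lemma follows. \qed

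\section{Conclusions}\label{conclusions}

The $n$ constant-size attention layers in the contextual mapping of \cite{ls} can be reduced to $\mathcal{O}(\log n)$ while the weights and the range stay polynomial, and they cannot be reduced further. Below this threshold the price is exact up to an absolute constant: with $p$ free weights, the exponent of the range is of order $n^{1/(p+1)}$.

Two questions remain. Corollary \ref{size} is a worst-case statement over all $N$, and Theorem \ref{polynomial} keeps $p$ fixed, so we do not know the smallest $N$ at which $\Omega(\log n)$ parameters become necessary. We also do not know whether $d+\mathcal{O}(\log n)$ parameters suffice with a bounded number of attention layers and no positional encoding.

\end{document}
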